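# Understanding the Optimal Propagation Tightness of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training with interval bound propagation (IBP) yields networks of high propagation tightness, meaning that their IBP bounds are close to the optimal ones. How much tightness a given function permits has remained unknown. We study the best local tightness that a ReLU network of any size can have at almost every input while computing a prescribed function exactly. We show that (i) every continuous piecewise linear function in which at most $m$ pieces meet at a point admits local tightness $\Omega(1/\log m)$, in any dimension, (ii) this is optimal, as every network for the maximum of $m$ numbers has local tightness at most $1/(2H_m-1)$ on an open set, where $H_m$ is the harmonic number, and (iii) in dimension $d$, local tightness $\Omega(1/(d\sqrt{\log d}))$ is attainable regardless of the number of pieces. The proofs relate networks to online algorithms that chase nested affine subspaces. For the maximum of $n$ numbers, the usual tournament network has tightness $1/n$. This is optimal on finite boxes, but locally even networks of linear size achieve $\Omega(n^{-\alpha})$ for every fixed $\alpha>0$.

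## 1 Introduction

Interval bound propagation (Mirman et al., 2018; Gowal et al., 2018) underlies leading methods for training certifiably robust networks. Its precision depends on how a function is encoded: two networks with identical outputs can have very different IBP bounds.

**Propagation Tightness** Mao et al. (2024) quantify this precision by the ratio of the optimal output radius to the IBP radius. For ReLU networks, they evaluate the ratio on infinitesimal boxes and call it *local tightness*. They find that it decays exponentially with depth at initialization, that IBP training raises it, and that high tightness comes with reduced accuracy.

A linear function forces no loss of tightness, since a single layer propagates boxes optimally. For ReLU networks, exact bounds are sometimes impossible (Mirman et al., 2022; Baader et al., 2024), but these results do not determine how much must be lost. We therefore ask: *given a function, how tight can a network computing it be?*

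**This Work** We show that the unavoidable loss is at most logarithmic in the number of pieces, and that the maximum attains this order. For the impossibility result, we show that every network implicitly runs an online algorithm as ties between pieces are broken, and that its IBP radius pays for every move of this algorithm. For the construction, we turn such an algorithm back into an exact network. The main tools are a way to glue networks without adding their IBP radii, and a way to compute the distance scale needed for this gluing at constant cost.

## 2 Background

**Networks and IBP** A network is a finite acyclic graph. Each hidden neuron applies $\operatorname{ReLU}(v)=\max(v,0)$ to an affine function of the inputs and earlier neurons, and the scalar output is another such affine function. IBP replaces each value by an interval and evaluates each operation in interval arithmetic. Skip connections can be replaced by chains of ReLUs, after shifting the inputs to be positive, without changing IBP bounds. Our results thus also hold for layered networks.

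**Local Tightness** Let a network $F$ compute $f$, and let $r_F(x)$ be the right derivative at $\epsilon=0$ of its IBP output radius on $[x-\epsilon\mathbf 1,x+\epsilon\mathbf 1]$. Where $f$ is differentiable, the local tightness is
$$\tau_F(x)=\|\nabla f(x)\|_1/r_F(x).$$
We set $0/0=1$. To bound $r_F$, define the *rate* $\rho$ recursively by
$$\rho_{x_i}=1,\qquad \rho_{b+\sum_jw_jv_j}=\sum_j|w_j|\rho_{v_j},\qquad \rho_{\operatorname{ReLU}(v)}=\mathbb 1[v\ge0]\,\rho_v .$$
Define $\underline\rho$ in the same way with $\mathbb 1[v>0]$. Thus $\underline\rho_F(x)$ is the total absolute weight of the *active* input-output paths, those on which all preactivations are positive.

By induction, both endpoints of every IBP interval initially move at a speed between $\underline\rho$ and $\rho$. Hence $\underline\rho_F\le r_F\le\rho_F$. We prove lower bounds on $\underline\rho$ and upper bounds on $\rho$, so nothing depends on the treatment of zero preactivations. When assembling networks, we keep affine maps as separate nodes. Merging them can only decrease $\rho$.

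**Piecewise Linear Functions** All continuous piecewise linear (CPWL) functions are defined on $\mathbb R^d$ and have finitely many polyhedral pieces. We write $\mathcal G(f)$ for the set of gradients on full-dimensional pieces. For each $z$, there is a positively homogeneous CPWL function $f_z$ with $f(z+y)=f(z)+f_z(y)$ for small $y$. We let
$$m(f)=\max_{z\in[0,1]^d}|\mathcal G(f_z)|,$$
which is at most the number of distinct affine pieces of $f$.

## 3 Understanding Optimal Tightness

We first identify an obstruction to tightness, then introduce two construction tools, and finally derive matching bounds. Auxiliary results are in App. A and proofs in App. B.

**Setting** We fix the function and optimize over all architectures and weights.

**Definition 3.1.** The *optimal local tightness* of a CPWL function $f$ is
$$\tau^*(f)=\sup_F\ \operatorname*{ess\,inf}_{x\in[0,1]^d}\tau_F(x),$$
where $F$ ranges over all networks that equal $f$ on $[0,1]^d$.

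### 3.1 Networks as Online Algorithms

Let the $i$-th entry of $\pi_F(x)\in\mathbb R^d$ be the total *signed* weight of the active paths starting at input $i$. Clearly $\underline\rho_F\ge\|\pi_F\|_1$.

**Lemma 3.2 (Breaking a Tie).** *Let $F=f$ near $x$. Let $C$ be a relatively open convex set on which $f$ is affine and whose closure contains $x$. Then there are points $y\in C$ arbitrarily close to $x$ such that*

1. *$\langle\pi_F(y),u-u'\rangle=f(u)-f(u')$ for all $u,u'\in C$, and*
2. *$\underline\rho_F(y)\ge\underline\rho_F(x)+\|\pi_F(y)-\pi_F(x)\|_1$.*

The first condition confines $\pi_F$ to an affine subspace, which shrinks as further ties are broken. The network must choose a point of this subspace before it is known which tie breaks next. By the second condition, it pays for the distance moved. This is an instance of nested convex body chasing (Friedman & Linial, 1993; Bubeck et al., 2020). For $\max_n(x)=\max_ix_i$, the classical harmonic adversary from paging applies. Write $H_n=\sum_{k=1}^n1/k$.

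**Theorem 3.3 (Harmonic Barrier).** *Every network computing $\max_n$ on $[0,1]^n$ has local tightness at most $1/(2H_n-1)$ on a nonempty open set.*

### 3.2 Gluing Networks

To reverse this argument, we must combine networks that are each correct only on part of the domain.

**Lemma 3.4 (Gluing).** *Let $\Omega$ be $[0,1]^d$ or $\mathbb R^d$. Let $h$ be CPWL, and let $N\ge0$ be a network with $|h|\le BN$ on $\Omega$ for some constant $B$. Let $b_1,\dots,b_J\ge0$ be CPWL with $\sum_jb_j\ge N$ on $\Omega$, and let $F_j$ be networks with $F_j=h$ wherever $b_j>0$.*

*For every $\eta>0$, there is a network $F$ equal to $h$ on $\Omega$ with the following property. For almost every $x\in\Omega$ with $N(x)>0$, some $j$ with $b_j(x)>0$ satisfies*
$$\rho_F(x)\le\rho_{F_j}(x)+\frac{2|h(x)|}{N(x)}\rho_N(x)+\eta.\tag{1}$$

The proof cuts the graph of $h$ into slices of thickness $\delta N$, of which only one is unsaturated at a time. On the cube we can take $N=1$, and gluing is essentially free. Near a tie, however, the same structure recurs at every scale, so the slices must become thinner as the tie is approached. We then need a nonconstant $N$ that is large and has a small rate.

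Let $P$ be the orthogonal projection onto a subspace $W\neq\{0\}$. We call a function *$W$-conical* if it is positively homogeneous and depends only on $Px$. A *gauge for $W$* is a network whose output is $W$-conical and positive off $W^\perp$.

**Lemma 3.5 (Exponential Gauge).** *Let $a_1,\dots,a_n$ span $W$ with $\|a_i\|_1\le1$, and let $c_1,\dots,c_n>0$ sum to one. There is a gauge $N$ for $W$ with $\rho_N\le10$ almost everywhere and*
$$\sum_ic_i\exp\big(|\langle a_i,x\rangle|/N(x)\big)\le11\qquad\text{for all }x\notin W^\perp .$$

With uniform weights, $N$ dominates $\max_i|\langle a_i,x\rangle|$ up to a factor $\ln(11n)$. The obvious gauge $\frac1n\sum_i|\langle a_i,x\rangle|$ can lose a factor $n$.

### 3.3 Tightness and the Number of Pieces

**Theorem 3.6 (Tightness w.r.t. Pieces).** *For every CPWL function $f$ and $\gamma\in(0,1)$, some network $F$ computes $f$ on $[0,1]^d$ and satisfies*
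$$\tau_F(x)\ge\frac1{2400\ln(2m(f))}\qquad\text{for almost every }x\in[0,1]^d.$$
*Moreover, $\tau_F(x)\ge1-\gamma$ for almost every such $x$ at distance at least $\gamma$ from the points where $f$ is not differentiable.*

The bound does not depend on the dimension, the slopes, or the shapes of the pieces. For example, every expression in $n$ variables built from minima and maxima admits local tightness $\Omega(1/\log n)$, however deeply it is nested. Since $\max_m$ has $m$ pieces, Theorems 3.3 and 3.6 determine the worst case.

**Corollary 3.7.** *For $m\ge2$, the infimum of $\tau^*(f)$ over all dimensions and all $f$ with at most $m$ affine pieces is $\Theta(1/\log m)$. The function $\max_m$ attains this order.*

### 3.4 Tightness and Input Dimension

Arbitrarily many pieces can meet at a point even in the plane. A different online algorithm removes the dependence on their number.

**Theorem 3.8 (Tightness w.r.t. Dimension).** *There is an absolute constant $c>0$ such that every CPWL function on $\mathbb R^d$ satisfies $\tau^*(f)\ge c/(d\sqrt{\ln(ed)})$. If $d$ is a power of two, some convex CPWL function has $\tau^*(f)\le d^{-1/2}$.*

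Thus every ReLU network, whatever its depth, has an equivalent network whose local tightness is inverse polynomial in the input dimension. The two bounds in Theorem 3.8 do not match, and we leave the optimal exponent of $d$ open.

## 4 Case Study: The Maximum

The usual encoding of max pooling is a binary tournament of the gates
$$\max(u,v)=\tfrac12\big(u+v+\operatorname{ReLU}(u-v)+\operatorname{ReLU}(v-u)\big).$$
For a finite box, tightness is the ratio of the exact output width to the IBP width.

**Lemma 4.1 (Finite Boxes).** *The tournament for $\max_n$ has tightness exactly $1/n$ on every cube. Every network computing $\max_n$ on $[0,1]^n$ has tightness at most $1/n$ on some arbitrarily small cubes.*

Together with Theorem 3.3, this gives $\tau^*(\max_2)=1/2$. For large $n$, the tournament is far from optimal locally, even among small networks.

**Corollary 4.2 (Linear Size).** *For every fixed $\alpha>0$, $\max_n$ is computed on $[0,1]^n$ by a network with $O(n)$ neurons, depth $O(\log n)$, and local tightness $\Omega(n^{-\alpha})$ almost everywhere.*

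| Worst-case tightness for $\max_n$ | Tournament | Best network |
|---|---|---|
| Over all cubes | $1/n$ | $1/n$ |
| Local, almost everywhere | $1/n$ | $\Theta(1/\log n)$ |
| Local, almost everywhere at distance $\ge\gamma$ from ties | $1/n$ | $\ge1-\gamma$ |

Mao et al. (2024) observe that local tightness closely tracks tightness on finite boxes for their trained networks. The table shows that this does not extend to all networks.

## 5 Related Work

Mao et al. (2024) introduce tightness and analyze how weights, architecture, and training affect it. We instead optimize it over all encodings of a function.

Baader et al. (2020) and Wang et al. (2022) approximate continuous functions by networks whose IBP bounds have small additive error, which gives no relative guarantee on small boxes. Our gluing lemma adapts the slicing idea of Baader et al. (2020), making the slices exact and position dependent. Mirman et al. (2022) show that exact IBP bounds can be impossible. Baader et al. (2024) show this for $\max_2$ under all single-neuron relaxations, and use a two-ReLU clipping gate like ours. Mao et al. (2026) recover exactness with multi-neuron relaxations. These works concern the possibility of exact bounds, whereas we determine the order of the necessary local loss.

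Zhang et al. (2022) show that networks with norm-bounded layers lose a factor of the dimension on symmetric Boolean functions and cannot approximate order statistics. Lemma 4.1 is an IBP counterpart of their result. Theorem 3.6 escapes this factor because the rate, unlike layer norms or the path norm (Neyshabur et al., 2015), ignores inactive paths. Exact representations have otherwise mostly been studied with respect to depth and width (Arora et al., 2018; Safran, 2026; Brunck et al., 2026).

The online strategies we use are known. The harmonic adversary and the strategy of spreading uniformly over surviving states come from Borodin et al. (1992) and Fiat et al. (1991). The Hadamard adversary and the use of a squared $\ell_q$ norm for chasing in $\ell_1$ appear in Bubeck et al. (2020). Our contribution is the translation between these strategies and networks.

## 6 Conclusion

We showed that a function with $m$ pieces forces at most a logarithmic loss of local tightness, and that the maximum forces this loss. Exponentially small local tightness is therefore never required by depth alone. Our results concern existence. The constants are large, the networks outside Corollary 4.2 can be enormous, and their local bounds may only be accurate on tiny boxes. Whether training can find comparable encodings remains open.

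## A Additional Theoretical Results

We use two elementary facts throughout. First, for $w\ge0$, the gate
$$\operatorname{cl}(u,w)=\operatorname{ReLU}\big(w-\operatorname{ReLU}(w-u)\big)$$
truncates $u$ to $[0,w]$, and
$$\rho_{\operatorname{cl}(u,w)}\le\begin{cases}0&u<0,\\ \rho_u+2\rho_w&0<u<w,\\ \rho_w&u>w.\end{cases}\tag{2}$$
We call the gate *unsaturated* in the middle case.

Second, if $g$ is homogeneous and CPWL, all its pieces are linear. By continuity,
$$\mathcal G(g_z)\subseteq\mathcal G(g),\qquad\langle a,z\rangle=g(z)\quad\text{for all }a\in\mathcal G(g_z).\tag{3}$$
Hence $g_z(y+z)=g_z(y)+g(z)$, so $g_z=g$ near $z$.

Lemmas A.2 to A.4 rely on Lemma 3.4, whose proof uses only (2) and Lemma A.1.

**Lemma A.1.** *Every CPWL function is computed by a network. If it has at most $m$ distinct affine pieces, with gradients of $\ell_1$ norm at most $\lambda$, the network can be chosen with $\rho\le C(m)\lambda$ everywhere.*

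*Proof.* A CPWL function is a maximum of minima of subsets of its affine pieces (Ovchinnikov, 2002). For given $m$, there are finitely many such expressions in $m$ variables. Fix a network for each and substitute the affine pieces for its inputs. ∎

A *conical neighborhood* of a unit vector $z\in W$ is a set $\{x\notin W^\perp:Px/\|Px\|_2\in O\}$, where $O$ is an open neighborhood of $z$.

**Lemma A.2 (Conical Gluing).** *Let the CPWL function $h$ and the network $N\ge0$ be $W$-conical with $|h|\le BN$. For each unit $z\in W$, let a network $F_z$ equal $h$ on a conical neighborhood $U_z$ of $z$. For every $\eta>0$, there are a finite set $Z$ and a network $F=h$ on $\mathbb R^d$ with the following property. Almost every $x$ with $N(x)>0$ satisfies (1), with $F_z$ in place of $F_j$, for some $z\in Z$ with $x\in U_z$.*

*Proof.* For large $\lambda_z$, the $W$-conical function
$$b_z(x)=\operatorname{ReLU}\big(\langle z,x\rangle-\lambda_z\|Px-\langle z,x\rangle z\|_1\big)$$
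is positive at $z$ and vanishes outside $U_z$. By compactness, finitely many $b_z$ have a positive sum on the unit sphere of $W$. Scale them so that their sum dominates $N$, and apply Lemma 3.4. ∎

**Lemma A.3 (Smooth Functions).** *Let $0\ne a\in W$ and $\beta>0$. Let $G\ge0$ be $W$-conical, $C^1$ off $W^\perp$, and zero wherever $\langle a,x\rangle\le\beta\|Px\|_2$. For every $\eta>0$, there is a $W$-conical network $F$ with $|F-G|\le\eta\|Px\|_2$. It has $\rho_F=0$ where $\langle a,x\rangle<0$, and*
$$\rho_F\le\|\nabla G\|_1+2\|a\|_1\frac{G}{\langle a,x\rangle}+\eta$$
*almost everywhere on $\{\langle a,x\rangle>0\}$.*

*Proof.* On the slice $E=\{x\in W:\langle a,x\rangle=1\}$, $G$ is $C^1$ with compact support. Interpolate it linearly on the standard triangulation of a cubical grid in $E$. Extend the interpolant to a $W$-conical CPWL function $h\ge0$ that vanishes where $\langle a,x\rangle\le0$. Below, $o(1)$ tends to zero uniformly with the mesh size.

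The interpolants and their gradients converge uniformly on $E$, and their supports lie in a fixed compact set. The full gradient at $y\in E$ is determined by the derivative along $E$ and by Euler's identity $\langle\nabla h(y),y\rangle=h(y)$. Hence, for every unit $z\in W$, all elements of $\mathcal G(h_z)$ are within $o(1)$ of $\nabla G(z)$. Their number is bounded in terms of $d$.

Apply Lemma A.1 to $h_z-\langle\nabla G(z),\cdot\rangle$ and add the linear part back. This gives a network $F_z=h_z$ of rate at most $\|\nabla G(z)\|_1+o(1)$. It equals $h$ on a conical neighborhood $U_z$, which we take so small that $\nabla G$ varies by $o(1)$ on it.

Apply Lemma A.2 with $N=\operatorname{ReLU}(\langle a,\cdot\rangle)$. Since $h/N=G/N+o(1)$, the resulting network $F$ has the required rate where $\langle a,x\rangle>0$. Finally, replace $F$ by $\operatorname{ReLU}(F-\operatorname{ReLU}(-\langle a,x\rangle))$. This preserves all values and that rate bound, and gives rate zero where $\langle a,x\rangle<0$. ∎

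**Lemma A.4 (Localization).** *Let $f$ be CPWL and $K\ge1$. Suppose that for all $z\in[0,1]^d$ and $\eta>0$, some network computes $f_z$ with $\rho\le K\|\nabla f_z\|_1+\eta$ almost everywhere. Then for every $\gamma\in(0,1)$, some network computes $f$ on $[0,1]^d$ with $\tau\ge1/(K+1)$ almost everywhere. It also has $\tau\ge1-\gamma$ almost everywhere at distance at least $\gamma$ from the nondifferentiable points of $f$.*

*Proof.* Around each $z$, choose an open cube of diameter less than $\gamma$ on which $f=f(z)+f_z(\cdot-z)$. Use the assumed network there, or a single affine map if $f$ is differentiable at $z$. Take a finite subcover and sufficiently large CPWL bumps that are positive exactly on these cubes. Lemma 3.4 with $N=1$ gives a network $F=f$ with $\rho_F\le K\|\nabla f\|_1+2\eta$ almost everywhere. At distance at least $\gamma$ from the nondifferentiable points, $K$ can be replaced by $1$.

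It remains to obtain rate zero on the pieces where $f$ is constant, if there are any. Let $v_1<\dots<v_r$ be their values. Fix, independently of $\eta$, networks $D_i\ge0$ that are positive exactly on the interiors of the constant pieces with value $v_i$. Set
$$F'=v_1-\operatorname{ReLU}(v_1-F-\eta D_1)+\sum_{i<r}\operatorname{cl}\big(F-v_i-\eta D_i+\eta D_{i+1},\,v_{i+1}-v_i\big)+\operatorname{ReLU}(F-v_r-\eta D_r).$$
The term $D_i$ is nonzero only where $f=v_i$, and there it pushes the adjacent gates strictly into saturation. Hence $F'=f$, and by (2), $\rho_{F'}=0$ inside the constant pieces.

Almost everywhere else, $f\notin\{v_1,\dots,v_r\}$. Then only one gate contributes to the rate, so $\rho_{F'}\le\rho_F+O(\eta)$. As $f$ has finitely many nonzero gradients, a sufficiently small $\eta$ proves both claims. ∎

## B Deferred Proofs

**Proof of Lemma 3.2** Take an arbitrarily small open neighborhood $O$ of $x$ on which $F=f$ and all paths active at $x$ remain active. For $y\in O$, the additional active paths account for $\pi_F(y)-\pi_F(x)$. This proves the second claim.

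Choose $y\in C\cap O$ with the largest number of positive preactivations. By continuity and maximality, the set of positive preactivations is constant near $y$ within $C$. There, $F$ equals the affine function obtained by deleting all other neurons and replacing the remaining ReLUs by the identity. Its gradient is $\pi_F(y)$, which proves the first claim. ∎

**Proof of Theorem 3.3** For nonempty $S\subseteq\{1,\dots,n\}$, let $C_S$ consist of the points of $(0,1)^n$ whose maximal coordinates are exactly those in $S$. If $S'\subseteq S$, then $C_S$ lies in the closure of $C_{S'}$. For $C=C_S$, the first condition of Lemma 3.2 says that $\pi_F(y)$ vanishes outside $S$ and that its entries sum to one.

Start with such a point for $S=\{1,\dots,n\}$. There, $\underline\rho_F\ge\|\pi_F\|_1\ge1$. While $|S|\ge2$, choose $i\in S$ with $(\pi_F)_i\ge1/|S|$ and apply Lemma 3.2 to $C_{S\setminus\{i\}}$. The $i$-th entry becomes zero and the sum is unchanged, so $\pi_F$ moves by at least $2/|S|$. We end at a point with a unique maximal coordinate and
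$$\underline\rho_F\ge1+\sum_{k=2}^n\frac2k=2H_n-1.$$
This inequality persists in a neighborhood, on which $\|\nabla\max_n\|_1=1$. ∎

**Proof of Lemma 3.4** Put $\Psi_0=0$, $\Psi_j=\min(N,b_1+\dots+b_j)$, and $\psi_j=\Psi_j-\Psi_{j-1}$. Then $0\le\psi_j\le b_j$, and $\Psi_J=N$ on $\Omega$. Fix networks for these functions by Lemma A.1. Constants in $O(\delta)$ may depend on them and on $N$, but not on $\delta>0$ or $x$.

*Construction.* For $t\in\mathbb R$, define
$$Q_t=-\delta N+\sum_j\operatorname{cl}\big(F_j-(t-\delta)N-3\delta\Psi_{j-1},\,3\delta\psi_j\big).$$
Terms with $\psi_j=0$ vanish, and in all others $F_j=h$. The intervals $[3\delta\Psi_{j-1},3\delta\Psi_j]$ tile $[0,3\delta N]$. Hence $Q_t$ is the truncation of $h-tN$ to $[-\delta N,2\delta N]$.

Choose $t_0\in(0,\delta)$, put $t_i=t_0+i\delta$, and take an integer $I>B/\delta+1$. Set
$$F=t_0N+\sum_{i=0}^{I}\operatorname{cl}(Q_{t_i},\delta N)-\sum_{i=-I}^{-1}\operatorname{cl}(\delta N-Q_{t_i},\delta N).$$
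The two sums equal $\operatorname{ReLU}(h-t_0N)$ and $\operatorname{ReLU}(t_0N-h)$, so $F=h$ on $\Omega$.

*Rate.* On $\Omega\cap\{N>0\}$, each of the functions $h/N$, $(F_j-3\delta\Psi_{j-1})/N$, and $(F_j-3\delta\Psi_j)/N$ has at most countably many level sets of positive measure. Choose $t_0$ so that $t_0+\delta\mathbb Z$ avoids all these levels. Then, almost everywhere on this set, every gate introduced above falls under one of the cases of (2).

Fix such an $x$. Exactly one outer gate is unsaturated, namely the one with $t_i<h/N<t_{i+1}$. At most $|h|/(\delta N)+1$ outer gates are saturated from above. Together with $t_0N$, they contribute at most $|h|\rho_N/N+O(\delta)$. Outer gates saturated from below contribute nothing.

The unsaturated outer gate contributes at most $\rho_{Q_{t_i}}+O(\delta)$. Within $Q_{t_i}$, exactly one gate is unsaturated, by the tiling. Its index $j$ has $b_j\ge\psi_j>0$, and its rate is at most
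$$\rho_{F_j}+|t_i-\delta|\rho_N+O(\delta)\le\rho_{F_j}+|h|\rho_N/N+O(\delta).$$
The remaining terms of $Q_{t_i}$ contribute $O(\delta)$. Summing and taking $\delta$ small proves (1). ∎

**Proof of Lemma 3.5** Let $\phi(u)=e^{u-1}-u$ for $u\ge1$ and $\phi(u)=0$ otherwise. This function is convex and $C^1$. Since $e^v\ge2v$, we have
$$e^{u-1}\le2\phi(u)+2,\qquad\phi'(u)\le2\phi(u)+1.\tag{4}$$
For $x\notin W^\perp$, let $t(x)>0$ be the unique solution of
$$\sum_ic_i\,\phi\big(|\langle a_i,x\rangle|/t\big)=1,$$
and put $t=0$ on $W^\perp$. This Orlicz-type norm is $W$-conical, and it is $C^1$ off $W^\perp$ by the implicit function theorem. By (4),
$$\sum_ic_i\exp\big(|\langle a_i,x\rangle|/t\big)\le4e<11.$$
It thus suffices to find a gauge $N\ge t$ of rate at most $10$. We split $t$ into terms, each supported where a single linear function can serve as its gauge.

Let $j$ index the nonzero vectors $\pm a_i$, each with weight $c_i$. Put $u_j=\langle a_j,x\rangle/t$ and $G_j=c_j\,t\,\phi(u_j)$, so that $\sum_jG_j=t$. The indices with $u_j>1$ have total weight at most one, so (4) gives
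$$A:=\sum_jc_j\phi'(u_j)\le3.$$
Implicit differentiation yields
$$\nabla t=\frac{\sum_jc_j\phi'(u_j)a_j}{\sum_jc_j\phi'(u_j)u_j},\qquad\nabla G_j=c_j\Big(\phi'(u_j)a_j-\big(u_j\phi'(u_j)-\phi(u_j)\big)\nabla t\Big).$$
By convexity, $0\le u\phi'(u)-\phi(u)\le u\phi'(u)$. Hence $\sum_j\|\nabla G_j\|_1\le2A\le6$.

Each $G_j$ vanishes unless $\langle a_j,x\rangle>t$, and $t\ge\beta\|Px\|_2$ for some $\beta>0$ by compactness. So Lemma A.3 applies to $G_j$ and $a_j$. Its additional terms satisfy $2\|a_j\|_1G_j/\langle a_j,x\rangle\le2c_j\phi(u_j)$, and these sum to at most $2$.

For small $\eta$, the sum $N_0$ of the resulting networks therefore has $|N_0-t|\le t/10$ and $\rho_{N_0}\le9$ almost everywhere. Take $N=\frac{10}9N_0$. ∎

**Common Setup for Theorems 3.6 and 3.8** By Lemma A.4, it suffices to construct networks for homogeneous CPWL functions $g$. Let $\mathcal G=\mathcal G(g)$, and let $W$ be the span of the differences of its elements. Each proof specifies a point $p=p(\mathcal G)$ in the affine hull of $\mathcal G$, and inductively constructs a network for the $W$-conical function
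$$h=g-\langle p,\cdot\rangle.$$
If $|\mathcal G|=1$, then $h=0$ and we use the zero network.

Otherwise, for a unit vector $z\in W$, let $T=\mathcal G(g_z)$ and $p'=p(T)$. By (3), the differences of elements of $T$ lie in $W\cap z^\perp$. Thus $T$ has smaller cardinality and smaller affine dimension than $\mathcal G$. Also by (3),
$$h(z)=\langle a-p,z\rangle=\langle p'-p,z\rangle\qquad\text{for all }a\in T.\tag{5}$$
Let $F_z$ be the inductively given network for $g_z-\langle p',\cdot\rangle$, plus the linear map $\langle p'-p,\cdot\rangle$. On a small conical neighborhood $U_z$, we have $g=g_z$ and hence $F_z=h$.

**Proof of Theorem 3.6** Fix $m$, put $\Lambda=\ln(2m)$, and consider functions $g$ with $|\mathcal G|\le m$. We may assume $m\ge2$. For a small $\sigma>0$, let $R_a$ be the least number $2^j$, $j\in\mathbb Z$, that is at least $\max(\|a\|_1,\sigma)$. Define
$$R=\min_{a\in\mathcal G}R_a,\qquad\mathcal L=\{a\in\mathcal G:R_a=R\},\qquad k=|\mathcal L|,\qquad p(\mathcal G)=\frac1k\sum_{a\in\mathcal L}a,$$
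and the potential
$$\Phi(\mathcal G,a)=R\ln k+4\Lambda(R_a-R).$$
We prove by induction on $|\mathcal G|$ that, for every $\eta>0$, $h$ has a network with
$$\rho(x)\le290\,\Phi(\mathcal G,\nabla g(x))+\eta\qquad\text{almost everywhere.}\tag{6}$$

*Step 1: The budget.* For a unit $z\in W$, let $s=|T\cap\mathcal L|$ and $R'=\min_{a\in T}R_a$. Set
$$\Delta=\begin{cases}R\ln(k/s)&s\ge1,\\ \Lambda R'&s=0.\end{cases}$$
For all $a\in T$, we claim
$$\Phi(\mathcal G,a)-\Phi(T,a)\ge\Delta,\qquad R(1-s/k)\le\Delta,\qquad\|p'-p\|_1\le2\Delta.\tag{7}$$
If $s\ge1$, the first relation is an equality. The others follow from $1-s/k\le\ln(k/s)$ and $\|p'-p\|_1\le2R(1-s/k)$. If $s=0$, then $R'\ge2R$, so the potential drops by at least $4\Lambda(R'-R)-\Lambda R'\ge\Lambda R'$. The others follow from $\Lambda\ge1$ and $\|p'-p\|_1\le R+R'$.

*Step 2: A gauge for $s>k/2$.* Fix a network $M$ for $\|Px\|_1$, and choose $\xi>0$ with $2\xi\rho_M\le\eta$ everywhere. Define the gauge
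$$N_1=\xi M+\frac1{k^2}\sum_{a,b\in\mathcal L}\operatorname{ReLU}\big(\langle a-b,x\rangle-\xi M\big).$$
By (3), the terms with $a,b\in T$ have negative preactivation at $z$. After shrinking $U_z$, we therefore have, for every value of $s$,
$$\rho_{N_1}\le2R(1-s^2/k^2)+\eta\le4\Delta+\eta\qquad\text{on }U_z.\tag{8}$$
Moreover, keeping only the pairs with exactly one member in $T$,
$$N_1(z)\ge\frac1{k^2}\sum_{a,b\in\mathcal L}\operatorname{ReLU}(\langle a-b,z\rangle)\ge\frac s{k^2}\sum_{b\in\mathcal L}|g(z)-\langle b,z\rangle|\ge\frac sk|h(z)|.$$
As $N_1(z)>0$, we can shrink $U_z$ so that
$$s>k/2\quad\Longrightarrow\quad|h|<2N_1\text{ on }U_z.\tag{9}$$

*Step 3: A gauge for $s\le k/2$.* The vectors $(a-p)/(2R_a)$, $a\in\mathcal G$, span $W$ and have $\ell_1$ norm at most one. Let $N_2$ be the gauge of Lemma 3.5 for these vectors, with weights
$$c_a=\frac{\mathbb 1[a\in\mathcal L]}{2k}+\frac1{2|\mathcal G|}.$$
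If $1\le s\le k/2$, keep only the terms with $a\in T\cap\mathcal L$ in that lemma. By (5),
$$|h(z)|/N_2(z)\le2R\ln(22k/s)<12\Delta.$$
If $s=0$, keep one term with $a\in T$ and $R_a=R'$. This gives $|h(z)|/N_2(z)\le2R'\ln(22m)<12\Delta$. We can thus shrink $U_z$ so that
$$s\le k/2\quad\Longrightarrow\quad|h|\le12\Delta N_2\text{ on }U_z.\tag{10}$$

*Step 4: Combining the gauges.* Neither gauge depends on $z$, and by compactness each dominates a positive multiple of $|h|$. Apply Lemma A.2 to the networks $F_z$ twice, with $N_1$ and with $N_2$. This gives networks $F^1$ and $F^2$, both equal to $h$. Choose $\theta\in(2,3)$ such that $\{|h|=\theta N_1\}$ is a null set, and put
$$F=\operatorname{cl}(F^1+\theta N_1,2\theta N_1)-\theta N_1+\operatorname{ReLU}(F^2-\theta N_1)-\operatorname{ReLU}(-F^2-\theta N_1).$$
Then $F=h$. Almost every $x$ falls into one of two cases.

If $|h|<\theta N_1$, the last two terms are inactive. By (1), (2), and (8), some $z$ with $x\in U_z$ satisfies
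$$\rho_F\le\rho_{F^1}+6\theta\rho_{N_1}\le\rho_{F_z}+8\theta\rho_{N_1}+\eta\le\rho_{F_z}+96\Delta+O(\eta).$$

If $|h|>\theta N_1$, the first gate is saturated and exactly one of the last two terms is active. Let $z$ be given by Lemma A.2 for $F^2$. By (9), it has $s\le k/2$. Hence (1), (8), (10), and $\rho_{N_2}\le10$ give
$$\rho_F\le\rho_{F^2}+4\theta\rho_{N_1}\le\rho_{F_z}+240\Delta+48\Delta+O(\eta).$$

Only finitely many $z$ occur. By induction and (7), for almost every $x\in U_z$,
$$\rho_{F_z}(x)\le290\,\Phi(T,\nabla g(x))+2\Delta+\eta.$$
In both cases, therefore,
$$\rho_F\le290\big(\Phi(T,\nabla g)+\Delta\big)+O(\eta)\le290\,\Phi(\mathcal G,\nabla g)+O(\eta).$$
The implied constant is absolute and $\eta$ is arbitrary, so (6) follows.

*Step 5: Conclusion.* Adding back $\langle p,\cdot\rangle$ costs at most $R$. For $a\in\mathcal G$, we have $\Phi(\mathcal G,a)\le4\Lambda R_a$ and $R\le R_a\le2\|a\|_1+2\sigma$. Since $\sigma$ is arbitrary, Lemma A.4 applies with $K=2+2320\Lambda$. Finally, $K+1\le2400\Lambda$. ∎

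**Proof of Theorem 3.8** We use two published results.

- For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ (Ball et al., 1994).
- If finitely many vectors $a_i$ span a $k$-dimensional space, there are probability weights $c_i$ with $\max_i\langle a_i,x\rangle^2\le k\sum_ic_i\langle a_i,x\rangle^2$ for all $x$ (Kiefer & Wolfowitz, 1960).

*Construction.* Let $q=1+1/\ln(ed)$, so that $\|\cdot\|_q\le\|\cdot\|_1\le e\|\cdot\|_q$. Let $p(\mathcal G)$ minimize $\|\cdot\|_q$ on the affine hull of $\mathcal G$. Put $k=\dim W$ and $K_d=e(1+70\sqrt d)/\sqrt{q-1}$. We prove by induction on $k$ that, for every $\eta>0$, $h$ has a network with
$$\rho\le K_d\sqrt{k\big(\|\nabla g\|_q^2-\|p\|_q^2\big)}+\eta\qquad\text{almost everywhere.}$$

Apply the second result to the vertices of $\{a\in W:\|a\|_1\le1\}$. The vertices of positive weight span $W$. Let $N$ be their gauge from Lemma 3.5. Since $u^2\le e^u$ for $u\ge0$,
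$$|\langle a,x\rangle|\le\sqrt{11d}\,\|a\|_1N(x)\qquad\text{for all }a\in W.$$
By (5), we can shrink $U_z$ so that $|h|/N\le\sqrt{11d}\,\|p'-p\|_1+\eta$ on it. Strong convexity and the minimality of $p$ give $(q-1)\|p'-p\|_q^2\le\|p'\|_q^2-\|p\|_q^2$. Lemma A.2 and the induction hypothesis now yield, almost everywhere,
$$\begin{aligned}\rho_F&\le\rho_{F_z}+70\sqrt d\,\|p'-p\|_1+O(\eta)\\&\le K_d\Big(\sqrt{\|p'\|_q^2-\|p\|_q^2}+\sqrt{(k-1)\big(\|\nabla g\|_q^2-\|p'\|_q^2\big)}\Big)+O(\eta).\end{aligned}$$
The Cauchy–Schwarz inequality completes the induction. Adding back $\langle p,\cdot\rangle$ costs at most $e\|\nabla g\|_1$. So Lemma A.4 applies with $K=e+K_d\sqrt d=O(d\sqrt{\ln(ed)})$.

*Obstruction.* Let $v_1,\dots,v_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix, let $x_0$ be the center of the cube, and put $f(x)=\sum_j|\langle v_j,x-x_0\rangle|$. Starting at $x_0$, apply Lemma 3.2 for $k=1,\dots,d$ to
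$$C_k=\{x\in(0,1)^d:\ s_j\langle v_j,x-x_0\rangle>0\text{ for }j\le k,\ \ \langle v_j,x-x_0\rangle=0\text{ for }j>k\}.$$
Here we choose the sign $s_k$ so that $s_k\langle\pi_F,v_k\rangle\le0$ before step $k$. After the step, $s_k\langle\pi_F,v_k\rangle=d$, so $\pi_F$ has moved by at least $d$ in $\ell_1$. Hence $\underline\rho_F\ge d^2$ on an open subset of $C_d$. There, $\|\nabla f\|_1\le\sqrt d\,\|\sum_js_jv_j\|_2=d^{3/2}$. ∎

**Proof of Lemma 4.1** On a cube of side $\epsilon$, the range of $\max_n$ has width $\epsilon$. The IBP widths of $\operatorname{ReLU}(y)$ and $\operatorname{ReLU}(-y)$ sum to the width of $y$. Each tournament gate therefore adds the widths of its two inputs, and the output has width $n\epsilon$.

Now take any network for $\max_n$, let $x=\frac12\mathbf 1$, and consider the cube $[x,x+\epsilon\mathbf 1]$. For small $\epsilon$, the IBP interval of each node $v$ has the form $[v(x)-L\epsilon,v(x)+U\epsilon]$. Write $D_iv$ for the one-sided derivative of $v$ at $x$ in direction $e_i$. We claim
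$$U\ge\sum_i\operatorname{ReLU}(D_iv),\qquad L\ge\sum_i\operatorname{ReLU}(-D_iv).$$
This holds for inputs, and affine maps preserve it by subadditivity. A ReLU with positive preactivation changes nothing, and one with negative preactivation makes all terms zero. At zero preactivation, it preserves both sides of the first inequality and makes both sides of the second zero. At the output, $D_i\max_n=1$ for every $i$, so $U\ge n$. ∎

**Proof of Corollary 4.2** Choose $k\ge2$ with $2400\ln(2k)\le k^\alpha$. The proof of Theorem 3.6 gives fixed networks for $\max_2,\dots,\max_k$ of rate at most $k^\alpha$ almost everywhere on their unit cubes. Arrange fewer than $n$ copies in a tree with $n$ leaves and depth at most $\lceil\log_kn\rceil$.

The input of each copy is a tuple of distinct coordinates of $x$. For almost every $x$, all such tuples avoid the exceptional null sets. Each level thus multiplies the largest rate by at most $k^\alpha$, and the output has rate at most $(kn)^\alpha$. ∎
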